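# A convex function with a kink for which almost every solution of the Monotone Inclusion associated to FISTA decays faster than $t^{-2b/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $F(x)=|x|$ and $b\le 3$, every solution of the FISTA inclusion which starts away from the minimizer is known to have decay exponent $2b/3$. We show that in the plane a kink does not force this exponent, even on a set of solutions of positive measure. For $F(z,y)=\max(|z|,-y)+y_+^\gamma$ with $1<\gamma<2$, the worst exponent is still $2b/3$. But if either $\gamma-1$ or $b$ is small enough, the exponent is exactly $2b\gamma/(2\gamma+1)$ for almost every pair of initial position and velocity.

## 1 Setting

Let $b>0$, $t_0>0$ and let $F$ be convex. This note concerns the inclusion

$$\ddot x(t)+\frac bt\dot x(t)+\partial F(x(t))\ni0,\qquad x(t_0)=x_0,\quad\dot x(t_0)=v_0.\tag{1}$$

Since the work of Su, Boyd and Candès [14], it has served as a continuous model of Nesterov's method and of FISTA. When $F$ has a minimizer and $b\le3$, one has $F(x(t))-\min F=O(t^{-2b/3})$, see [3, 4, 5].

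The note [1] (see also [3]) shows that this exponent is optimal in a strong sense: for $F(x)=|x|$, *no* solution with $x_0\ne0$ does better. The later lower bounds that we know concern either scalar powers $|x|^\gamma$, with the exponent $2b\gamma/(\gamma+2)$ for $1<\gamma\le2$ [6], or particular trajectories [13].

We ask how far the lower bound of [1] extends. Write $x=(z,y)\in\mathbb R^2$, and suppose that $F(z,y)\ge|z|=F(z,0)$. Must almost every solution be slow? For $F=|z|+|y|^\gamma$ the answer is yes, by [1]. We show that it is no for

$$F(z,y)=\max(|z|,-y)+y_+^\gamma,\qquad y_+=\max(y,0).\tag{2}$$

This function is convex and vanishes only at the origin. We denote by $E=\frac12|\dot x|^2+F(x)$ the energy of a solution.

**Proposition 1.** *There is an absolute constant $\delta_0>0$ with the following property. Let $b>0$, $1<\gamma<2$ and let $F$ be given by (2). Then (1) has a unique solution for each $(x_0,v_0)\in\mathbb R^4$, and:*

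1. *Every solution satisfies $E(t)=O(t^{-2b/3})$. Every nonzero solution with $y(t_0)=\dot y(t_0)=0$ satisfies $\limsup t^{2b/3}F(x(t))>0$.*
2. *If $(\gamma-1)\min(b,1)\le\delta_0$, then for Lebesgue almost every $(x_0,v_0)\in\mathbb R^4$,*

$$\lim_{t\to\infty}\frac{\log E(t)}{\log t}=\limsup_{t\to\infty}\frac{\log F(x(t))}{\log t}=-\mu,\qquad\mu:=\frac{2b\gamma}{2\gamma+1}>\frac{2b}3.\tag{3}$$

A single function, with $\gamma$ close to $1$, therefore works for all $b>0$, including $b=3$. For $b\le\delta_0$, every exponent in $(2b/3,4b/5)$ occurs. We have not computed $\delta_0$. The second point says nothing about a prescribed velocity such as $v_0=0$, nor about the discrete algorithm.

The exponent $\mu$ is the harmonic mean of the scalar exponents $2b/3$ and $2b\gamma/(\gamma+2)$. The two coordinates move independently while $y>0$, and exchange energy at each visit to $y<0$. We prove that these exchanges are random enough to share the energy between them.

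The value of $\mu$ is the one predicted by the adiabatic invariance of phase volume. The theorems of Anosov [2] and Kasuga [11] on this invariant assume ergodicity and cover a bounded interval of slow time, so they do not give (3). Our proof borrows the idea of iterating expanded curves from hyperbolic dynamics [9]. The closest uses of it that we know concern Fermi–Ulam models [10] and standard maps with an increasing coefficient [7]. For chaotic motion in linear potentials, see also [12, 15].

Section 2 describes one exchange of energy and proves a large deviation estimate for a sequence of them. Section 3 deduces Proposition 1.

## 2 Preliminaries

A solution is a function in $W^{2,\infty}_{\rm loc}$ which satisfies (1) almost everywhere. For almost every $t$ we have $\frac d{dt}F(x)=\langle g,\dot x\rangle$ for all $g\in\partial F(x)$ [8, Lemma 3.3]. Hence

$$\dot E=-\frac bt|\dot x|^2\le0,\qquad\frac d{dt}(t^{2b}E)=2b\,t^{2b-1}F(x)\ge0.\tag{4}$$

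**Notations.** We put $s=2/\gamma-1\in(0,1)$ and

$$F_\Lambda(z,y)=\max(|z|,-y)+(y_+/\Lambda)^\gamma.$$

If $x$ solves the inclusion for $F=F_1$, then $\varepsilon^{-1}x(\sqrt\varepsilon\,t)$ solves it for $F_\Lambda$ with $\Lambda=\varepsilon^{-(\gamma-1)/\gamma}$. The positive constants $c,C$, and those implied by $O$ and $\asymp$, may depend on $b$ and $\gamma$ but never on $\Lambda$. The symbol $o(1)$ denotes uniform convergence to $0$ as $\Lambda\to\infty$.

The motion is built from the two scalar equations

$$\ddot p+\frac bt\dot p+\operatorname{Sgn}(p)\ni0,\qquad\qquad\ddot y+\frac bt\dot y+\gamma\Lambda^{-\gamma}y^{\gamma-1}=0.\tag{5}$$

While $y>0$, $z$ solves the first and $y$ solves the second. While $y<0$, we have $F_\Lambda=(|p|+|q|)/2$ with $p=z+y$ and $q=z-y$, and both $p$ and $q$ solve the first.

A nonzero solution of the first equation has amplitude $I=(\dot p^2+2|p|)^{1/2}>0$. Its phase $\varphi$ is continuous, and is given for $k\le\varphi\le k+1$ by $(-1)^kp\ge0$ and $(-1)^k\dot p=I(2k+1-2\varphi)$. With $S=1-2(\varphi-\lfloor\varphi\rfloor)$, we get

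$$\dot I=-\frac btIS^2,\qquad\dot\varphi=\frac1{2I}+\frac b{2t}S(1-S^2).\tag{6}$$

For the second equation, let $\eta$ be the periodic solution of $\eta''+\gamma|\eta|^{\gamma-1}\operatorname{sgn}\eta=0$ with $\eta(0)=0$ and $\eta'(0)=1$. Let $\kappa$ be its first positive zero. Setting $y=\Lambda I^{2/\gamma}\eta(\varphi)$ and $\dot y=I\eta'(\varphi)$, with $0\le\varphi\le\kappa$, we get

$$\dot I=-\frac btI\eta'(\varphi)^2,\qquad\dot\varphi=\frac1{\Lambda I^s}+\frac{2b}{\gamma t}\eta(\varphi)\eta'(\varphi).\tag{7}$$

The functions of $\varphi$ in (6) and (7) are bounded and Lipschitz.

An *entry* is a time at which $y=0$ and $\dot y<0$. A *step* is the interval between two consecutive entries.

**Lemma 1.** *The solution of (1) exists and is unique. Either $y\equiv0$, or all the zeros of $y$ are simple. For every Borel set $\mathcal A\subset\mathbb R^4$,*

$$\big|\{(x_0,v_0):(x(t),\dot x(t))\in\mathcal A\}\big|\le(t/t_0)^{2b}|\mathcal A|.\tag{8}$$

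*If $\mathcal N_{\mathcal B}$ is the number of entries after $t_0$ at which $(t,z,\dot z,\dot y)$ lies in a Borel set $\mathcal B$, then*

$$\int\mathcal N_{\mathcal B}\,dx_0\,dv_0\le\int_{\mathcal B}(t/t_0)^{2b}\,|\dot y|\,dt\,dz\,d\dot z\,d\dot y.\tag{9}$$

*Proof.* By (4), a nonzero solution has $E>0$ at all times. Suppose that $y=\dot y=0$ at $t_*$. Then $(z,\dot z)\ne0$ at $t_*$ and $y=O((t-t_*)^2)$, so $|y|<|z|$ in a punctured neighbourhood of $t_*$. There $e=\dot y^2/2+y_+^\gamma$ satisfies $|\dot e|\le2be/t$, so $y$ vanishes near $t_*$. By connectedness $y\equiv0$, and $z$ solves the first equation in (5).

In all other cases the zeros of $y$ are simple, and the inclusion splits into scalar equations between them. Each scalar solution is either zero or governed by the locally Lipschitz system (6) or (7). This gives uniqueness.

Replace $F$ by its mollifications. By the energy inequality, the corresponding solutions are bounded in $W^{2,\infty}$ on compact intervals. Passing to the limit in the subgradient inequality shows that their $C^1$ limit points solve (1). They therefore converge to the unique solution. The smooth flows multiply volumes by $(t_0/t)^{2b}$, and Fatou's lemma for nonnegative continuous test functions gives (8).

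Finally, let $\chi(t,z,\dot z,\dot y)\ge0$ be continuous with compact support. Its sum over the entries is at most

$$\liminf_{\delta\to0}\frac1\delta\int\chi\,|\dot y|\,\mathbf 1_{\{-\delta<y<0\}}\,dt.$$

Fatou's lemma and (8) give (9). ∎

The next lemma plays the role of the Lyapunov function of [1].

**Lemma 2.** *Uniformly for $E(t_0)$ in a compact subset of $(0,\infty)$,*

$$\log E(t)=-\frac{2b}3\log t-\frac{2b(\gamma-1)}3\int_{t_0}^t\frac{y_+^\gamma}E\,\frac{d\tau}\tau+O(1).\tag{10}$$

*Proof.* Let $W=\langle x,\dot x\rangle$. Since $\gamma<2$ and $E$ is bounded, we have $|x|\le C\sqrt E$ and $|W|\le CE$. Every $g\in\partial F(x)$ satisfies $\langle g,x\rangle=F(x)+(\gamma-1)y_+^\gamma$. Hence

$$\tfrac32|\dot x|^2=E+(\gamma-1)y_+^\gamma+\dot W+\frac btW.$$

Insert this in $\dot E/E=-b|\dot x|^2/(tE)$ and integrate. The terms containing $W$ contribute $O(1)$ after an integration by parts, because $|W|\le CE$ and $|\dot E|\le2bE/t$. ∎

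**One passage without friction.** At an entry, the symmetry $z\mapsto-z$ allows us to assume $z\ge0$. We write

$$u=-\dot y,\qquad w=(\dot z^2+2z)^{1/2},\qquad v=\dot z=w(1-2\theta),\qquad\rho^2=u^2+w^2=2E,\qquad m=uv.$$

Thus $\theta\in[0,1]$ is the phase of $z$. The amplitudes of $p$ and $q$ are $P=(\rho^2-2m)^{1/2}$ and $Q=(\rho^2+2m)^{1/2}$. Put

$$D=\frac{Q-P}2,\qquad R=\min(P,Q),\qquad\nu=\frac{u+2D-|D|}R,\qquad n=\lfloor\nu\rfloor.$$

Explicitly,

$$\nu=\frac{u+Q/2}P-\frac12\quad\text{if }v\ge0,\qquad\nu=\frac32-\frac{3P/2-u}Q\quad\text{if }v\le0.\tag{11}$$

We define integers $k,j$ of the same parity as follows:

- if $n\ge0$, then $k=n+1$ and $j\in\{0,1\}$;
- if $n\le0$, then $j=1-n$ and $k\in\{1,2\}$.

We set $Y=k/P+j/Q$. A superscript $+$ marks values at the next zero of $y$ *when $b=0$*. There $u^+=\dot y$, and $w^+,v^+,\theta^+,m^+$ are defined as above, again after a reflection making $z\ge0$.

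**Lemma 3.** *Let $u,w>0$, $0<\theta<1$ and $\nu\notin\mathbb Z$. For $b=0$, the passage through $y<0$ contains $k$ zeros of $p$ and $j$ zeros of $q$, and*

$$u^+=(-1)^k(kP-jQ-u)=|D|+R\operatorname{dist}(\nu,2\mathbb Z),\qquad m^+=-(-1)^km.\tag{12}$$

*For $\rho$ in a compact subset of $(0,\infty)$, and with $\nu$ viewed as a function of $(\rho,u,m)$,*

$$u/3\le u^+\le3u,\qquad cw^2\le w^+\le C\sqrt w,\tag{13}$$

$$Y\asymp R^{-2}\asymp(|n|+1)^2,\qquad\partial_m\nu\asymp R^{-3},\qquad|\partial_u\nu|+|\partial_\rho\nu|\le CR^{-3}.\tag{14}$$

*Proof.* Count time from the entry, and continue $p$ and $q$ as independent oscillators. Their zeros are

$$\alpha_i=v-u+(2i-1)P,\qquad\beta_l=v+u+(2l-1)Q,\qquad i,l\ge1.$$

The passage ends when $p=q$ again. On any interval where $p$ and $q$ have the same sign, $q-p$ is monotone. In particular it increases up to $\alpha_1$, and $\alpha_1<\beta_1$.

If $v\ge0$, then $\nu>0$ and $\beta_1-\alpha_i=2R(\nu+1-i)$. So $\alpha_k<\beta_1<\alpha_{k+1}$, and $\beta_2-\alpha_{k+1}\ge\beta_1-\alpha_k$. We have $p<q$ at $\alpha_1,\dots,\alpha_k$, hence between these times. Comparing signs, the first meeting occurs in $(\alpha_k,\beta_1)$ if $k$ is even, and in $(\beta_1,\alpha_{k+1})$ if $k$ is odd.

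If $v\le0$, then $\nu<1$ and $\beta_l-\alpha_2=2R(\nu+l-2)$. So $\beta_j<\alpha_2<\beta_{j+1}$, and $\alpha_3-\beta_{j+1}\ge\alpha_2-\beta_j$. In the same way, the first meeting occurs in $(\beta_j,\alpha_2)$ if $j$ is odd, and in $(\alpha_2,\beta_{j+1})$ if $j$ is even.

At the meeting time $h$ we therefore have

$$\dot p=(-1)^k(v-u+2kP-h),\qquad\dot q=(-1)^k(v+u+2jQ-h),\qquad\dot p^2-\dot q^2=-4m.\tag{15}$$

Since $2\dot y=\dot p-\dot q$ and $2\dot z=\dot p+\dot q$, this gives the first expression of $u^+$ and that of $m^+$. It also gives

$$h=h_0:=v+kP+jQ+(-1)^km/u^+.$$

The second expression of $u^+$ follows by substituting the values of $k$ and $j$.

The numbers $P,Q$ are the lengths of the vectors $(v\mp u,\sqrt{2z})$, so $P+Q\ge2\max(u,w)$. As $D=2m/(P+Q)$, we obtain $|D|\le\min(u,|v|)$ and $R\ge u-|D|$. If $3|D|<u$, it follows that $R\nu$ lies between $u-3|D|$ and $2R-(u-3|D|)$. In all cases, (12) yields

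$$\max(|D|,\,u-2|D|)\le u^+\le|D|+R|\nu|\le u+2|D|.$$

This proves the bounds on $u^+$. It also gives $|(w^+)^2-w^2|\le4\rho|v|$. Since $|v|\le w$ and $|v|=u^+|v^+|/u\le3w^+$, the bounds on $w^+$ follow.

Finally, (14) follows from (11), in which both numerators are comparable to $1$. ∎

Fix a number $0<a<1/(2\gamma+1)$, on which constants may now depend, and set

$$f(u)=u^s\Big(\frac{2u^2}{\gamma+2}-a\Big).$$

**Lemma 4.** *Take $\rho=1$. There are $\psi\in C([0,1])$ and $c_*>0$ such that*

$$\Phi(u,\theta):=f(u^+)+\log\frac{u^+}u+\psi(u^+)-\psi(u)$$

*extends continuously to $[0,1]^2$ and satisfies $\int_0^1\Phi(u,\theta)\,d\theta\ge c_*$ for all $u\in[0,1]$.*

*Proof.* By (12) and (13), $u^+/u$ extends continuously to $[0,1]^2$, with values in $[1/3,3]$. At $u=0$ it equals $|v|+\big|1+2v-|v|\big|$ with $v=1-2\theta$. For uniform $\theta$, this is uniformly distributed on $[1/3,3]$. At $u=1$ we have $u^+=1$.

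The Markov operator $\mathcal Mg(u)=\int_0^1g(u^+)\,d\theta$ thus acts on $C([0,1])$, and the Dirac masses at $0$ and $1$ are invariant.

The map $(u,m)\mapsto(u^+,m^+)$ is injective, by time reversal, and has Jacobian $\pm1$, by (12). It therefore preserves the finite measure $du\,dm=2uw\,du\,d\theta$. Hence $\pi(du)=3u\sqrt{1-u^2}\,du$ is invariant for $\mathcal M$.

We claim that $\pi$ is the only invariant probability carried by $(0,1)$. Let $u_0\in(0,1)$. Near $(u_0,1/2)$ we have $u^+=u+Q-P$, so $u^+(u,1/2)=u$ and $\partial_\theta u^+\ne0$. An invariant measure whose support contains $u_0$ therefore dominates a multiple of Lebesgue measure near $u_0$. Its support is then open and closed in $(0,1)$, so this domination holds near $1/2$. If there were two invariant probabilities, the positive and negative parts of their difference would be invariant and mutually singular, a contradiction.

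Let $g(u)=\int_0^1\big(f(u^+)+\log(u^+/u)\big)\,d\theta$. Then

$$g(0)=\frac38\int_{1/3}^3\log r\,dr>0,\qquad g(1)=f(1)>0,\qquad\int g\,d\pi=\int f\,d\pi>0.$$

The last inequality follows from $a<1/(2\gamma+1)$ and the Beta integral

$$\frac{\int u^{s+2}d\pi}{\int u^sd\pi}=\frac{s+2}{s+5}=\frac{\gamma+2}{2(2\gamma+1)}.$$

So, for some $c_*>0$, $g$ has integral at least $2c_*$ against every invariant probability on $[0,1]$.

For some $L$ we then have $L^{-1}\sum_{i<L}\mathcal M^ig\ge c_*$ everywhere. Otherwise a weak limit of Cesàro averages of transition probabilities would be invariant and give $g$ an integral at most $c_*$. Take $\psi=L^{-1}\sum_{i<L}\sum_{l<i}\mathcal M^lg$. Then $g+\mathcal M\psi-\psi=L^{-1}\sum_{i<L}\mathcal M^ig\ge c_*$. ∎

**The effect of the friction.** We return to $b>0$ and work with $F_\Lambda$, for $\Lambda$ large. We put $\rho_0=3^{-b}$, and $T\ge\Lambda^2$ is a parameter.

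**Lemma 5.** *Consider a time interval on which $t\ge T/2$ and $\rho_0/4\le\sqrt{2E}\le3$. Its length is at most $C\Lambda$ if $y>0$ on it, and at most $C$ if $y<0$ on it.*

*Proof.* The first bound follows from $\dot\varphi\ge c/\Lambda$ in (7).

Suppose that $r=q-p>0$ from a time $t_1$ on, and use the time $\sigma$ given by $d\sigma=(t_1/t)^bdt$. Then $r$ is concave in $\sigma$, and $r''\le-2$ wherever $p<0<q$. Assume that $r>0$ on a $\sigma$-interval of fixed length $3H$, where $H$ is large, and let $M\le C$ be its maximum. On the middle third we have $r\ge M/3$ and $|r'|\le M/H$.

One of the two oscillators has amplitude comparable to $1$. By (6), it has at least $cH$ zeros in the middle third, at distance at least $c$ from each other. The speeds are bounded, so $p<0<q$ during a time at least $cM$ next to each of these zeros. Thus $r'$ decreases by at least $cHM$. We get $cHM\le2M/H$, which bounds $H$. ∎

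The *state* at an entry is $\zeta=(t,\rho,\xi,\theta)$, where $\xi=\log(u/w)$. We call it *regular* if $t\ge T$, $\rho_0\le\rho\le2$ and

$$u\ge\Lambda^{-2/3},\qquad w\ge\Lambda^{-1},\qquad\operatorname{dist}(\theta,\mathbb Z)\ge\Lambda^{-2},\qquad\operatorname{dist}(\nu,\mathbb Z)\ge\Lambda^{-2}.\tag{16}$$

Let $\mathcal U$ be the open set obtained by halving all these lower bounds, replacing the upper bound $2$ by $3$, and making the inequalities strict. Define

$$G=\frac{\kappa\Lambda(u^+)^s}{2w^+},\qquad\Theta=\theta^++G,\qquad\xi^+=\log\frac{u^+}{w^+},\qquad h_1=h_0+\kappa\Lambda(u^+)^s.$$

**Lemma 6.** *There is an absolute constant $B\ge2$ such that the following holds on $\mathcal U$ if $T\ge\Lambda^{2B}$ and $\Lambda$ is large.*

1. *The first derivatives in $\zeta$ of $u,m,u^+,\xi^+,\theta^+,G,h_1$ are at most $\Lambda^B$.*
2. *The next state is $(t+h_1,\rho,\xi^+,\Theta)+e(\zeta)$, with the last coordinate taken modulo $1$. Both $|e|$ and the local Lipschitz constant of $e$ are at most $\Lambda^B/T$.*
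3. *Over the step starting at $\zeta$,*

$$\int\Big(\frac{(y_+/\Lambda)^\gamma}E-a\Big)dt=\kappa\Lambda\rho^sf(u^+/\rho)+O(1).\tag{17}$$

*Proof.* Call a function *moderate* if it and its local Lipschitz constant are bounded by a constant times an absolute power of $\Lambda$. Call it *negligible* if its product with $T$ is moderate. We assume that $T$ exceeds a large enough absolute power of $\Lambda$.

On $\mathcal U$ we have $R\ge\sqrt{2z}\ge c\Lambda^{-2}$. By (13), $u^+\ge c\Lambda^{-2/3}$ and $w^+\ge c\Lambda^{-2}$. By (14), $k,j\le C\Lambda^2$. All the explicit expressions above are therefore moderate, together with their first derivatives. This proves the first point.

Both (6) and (7) have the form

$$\dot I=\frac btI\,g_1(\varphi),\qquad\dot\varphi=\omega(I)+\frac btg_2(\varphi).$$

Start from $(I_1,\varphi_1)$ at a time $t_1\ge T/2$, with $c\Lambda^{-2}\le I_1\le C$, and consider durations $h\le H=C\Lambda$. The amplitude changes by a factor $1+o(1)$. Put $L=1+H\sup|\omega'|\le C\Lambda^5$. For the norm $L|\Delta I|+|\Delta\varphi|$, the Lipschitz constant of the system is at most $1/H+CL/T\le2/H$. By Gronwall's lemma, the solution is a moderate function of $(t_1,I_1,\varphi_1,h)$. The integral form of the equations then shows that

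$$I(t_1+h)-I_1\quad\text{and}\quad\varphi(t_1+h)-\varphi_1-h\,\omega(I_1)\quad\text{are negligible.}\tag{18}$$

Apply (18) to $p$ and $q$. The inequality $\alpha_1<\beta_1$, and the monotonicity of $q-p$ when the signs agree, remain true with friction. The other inequalities between zeros in the proof of Lemma 3 have a margin of at least $2R\operatorname{dist}(\nu,\mathbb Z)\ge c\Lambda^{-4}$, so they persist as well. The passage thus has the same $k$ and $j$, and (15) holds up to negligible functions of $(\zeta,h)$.

Solving as before gives $h=h_0+e_1(\zeta,h)$ with $e_1$ negligible. The Lipschitz constant of $e_1$ in $h$ is below $1/2$, so $h$ is a moderate function of $\zeta$. All the errors are then negligible functions of $\zeta$. In particular the exit values of $\dot y$, and of the amplitude and phase of $z$, are $u^+,w^+,\theta^+$ up to negligible terms.

Next apply (18) to $y$ and $z$ in the half-plane $y>0$. The flight ends when the phase of $y$ reaches $\kappa$. By the same argument, its duration is $\kappa\Lambda(u^+)^s$ and the phase of $z$ advances by $G$, up to negligible terms. This proves the second point.

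Finally, $\eta'^2+2\eta^\gamma=1$ and $\int_0^\kappa\eta'^2=\gamma\int_0^\kappa\eta^\gamma$, so the mean of $\eta^\gamma$ on $[0,\kappa]$ is $1/(\gamma+2)$. Since $(y/\Lambda)^\gamma=I^2\eta(\varphi)^\gamma$ and the passage through $y<0$ lasts $O(1)$, we obtain (17). ∎

From now on we put $A=B+3$ and $N=\lceil\log^2\Lambda\rceil$. We write $\Phi(\zeta)$ for $\Phi(u/\rho,\theta)$, and $\zeta_0,\zeta_1,\dots$ for successive states.

**Proposition 2.** *Let $\Lambda$ be large and $T\ge\Lambda^{3A}$. Fix the first three coordinates of $\zeta_0$. The set of $\theta\in[0,1]$ such that*

$$\zeta_0,\dots,\zeta_{N-1}\text{ are regular}\qquad\text{and}\qquad\sum_{i<N}\Phi(\zeta_i)\le c_*N/2\tag{19}$$

*has measure at most $e^{-cN}$.*

*Proof.* Call *admissible* a Lipschitz curve $\theta\mapsto(t,\rho,\xi,\theta)$, defined on a subinterval of $[0,1]$, such that

$$|t'|\le\Lambda^A,\qquad|\rho'|\le\Lambda^{-A},\qquad|\xi'|\le\Lambda^{-1/4}.$$

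Primes denote derivatives along the curve. Consider an admissible curve which contains a regular state. Along it, $u$ and $w$ are constant up to a factor $1+o(1)$, and $uw\ge c/\Lambda$.

*Branches.* By Lemma 6, the variation of $\rho$ contributes $O(\Lambda^{-3})$ to the derivative of each quantity in its first point, and $|e'|=o(\Lambda^{-A})$. Since $m=uw(1-2\theta)$,

$$m'=-2uw\,(1+o(1)),\qquad u'=o(uw),\qquad\rho'=o(uw).$$

By (14), $\nu$ is strictly monotone for $0<\theta<1$. For each $n$, the last two conditions in (16) and the equality $\lfloor\nu\rfloor=n$ therefore define an interval $J_n$. These intervals cover the regular states of the curve, and their states lie in $\mathcal U$.

*Expansion.* On $J_n$, (12) gives

$$(u^+)'=(-1)^k\,2uwY\,(1+o(1)),\qquad(\xi^+)'=(-1)^k\frac{2\rho^2uwY}{u^+(w^+)^2}\,(1+o(1)).\tag{20}$$

Hence $|(\xi^+)'|\ge cY$ by (13). We have $2\theta^+-1=(-1)^km/(u^+w^+)\in[-1,1]$ and $|m'|\le C|(u^+)'|$. It follows that $|(\theta^+)'|\le C|(\xi^+)'|$. Also $G\ge c\Lambda^{1-2s/3}\ge c\Lambda^{1/3}$.

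The new phase $\tilde\Theta$ is the sum of $\Theta$ and the last coordinate of $e$. By the previous estimates,

$$\tilde\Theta'=G\,\frac{s(w^+)^2+(u^+)^2}{\rho^2}\,(\xi^+)'\,(1+o(1)).\tag{21}$$

It is thus monotone on $J_n$, and $X:=|\tilde\Theta'|$ satisfies

$$X\ge c\Lambda^{1/3}|(\xi^+)'|\ge c\Lambda^{1/3}(|n|+1)^2.\tag{22}$$

Cut each $J_n$ into *pieces* at the points where $\tilde\Theta$ is an integer. Parametrize the image of a piece by the new phase. Its three slopes are at most $2\Lambda^A/X$, $2\Lambda^{-A}/X$ and $C\Lambda^{-1/3}$. So this image is admissible.

*Distortion.* On a piece, $\xi^+$ varies by $O(\Lambda^{-1/3})$, by (22). By (20) and (14), $m$ varies by $O(\Lambda^{-1/3}R^2)$. Also $\rho$ varies by at most $\Lambda^{-A}=o(R^2)$. Thus $P,Q,Y,u^+,w^+$ are constant up to a factor $1+o(1)$. By (20) and (21), so is $X$.

If $\tilde\Theta$ varies by exactly $1$ on a piece $J$, we deduce that $\operatorname{ess\,sup}_JX^{-1}\le(1+o(1))|J|$. Each $J_n$ has at most two other pieces. By (22), the sum of $\operatorname{ess\,sup}X^{-1}$ over all these other pieces is $O(\Lambda^{-1/3})$.

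All pieces have length $o(1)$, and $\Phi$ is uniformly continuous. For fixed $\lambda>0$ we therefore get

$$\sum_J\operatorname*{ess\,sup}_J\frac{e^{-\lambda\Phi}}X\le\max_{r\in[0,1]}\int_0^1e^{-\lambda\Phi(r,\theta)}\,d\theta+o(1).\tag{23}$$

For small $\lambda$, Lemma 4 bounds the integral by $1-\lambda c_*+\lambda^2\|\Phi\|_\infty^2$. We fix $\lambda$ so small that, for large $\Lambda$, the right side of (23) is at most $e^{-2\lambda c_*/3}$.

*Iteration.* Let $Z_l$ be the supremum, over admissible curves, of

$$\int\mathbf 1_{\{\zeta_0,\dots,\zeta_{l-1}\text{ regular}\}}\exp\Big(-\lambda\sum_{i<l}\Phi(\zeta_i)\Big)d\theta.$$

We have $Z_0\le1$. A change of variables on each piece, together with (23), gives $Z_{l+1}\le e^{-2\lambda c_*/3}Z_l$. A curve on which $t,\rho,\xi$ are constant is admissible. By Markov's inequality, the set (19) has measure at most $e^{\lambda c_*N/2}Z_N\le e^{-\lambda c_*N/6}$. ∎

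## 3 Proof of Proposition 1

Existence and uniqueness were proved in Lemma 1. Lemma 2 gives $E(t)=O(t^{-2b/3})$, and $E(t)\asymp t^{-2b/3}$ for a nonzero solution with $y\equiv0$. If such a solution satisfied $F(x(t))=o(t^{-2b/3})$, the second identity in (4) would give $E(t)=o(t^{-2b/3})$. This proves the first point.

The second point is proved in four steps. We fix a compact set $\mathcal K$ of initial data which does not meet the plane $\{y=\dot y=0\}$. Constants may now depend on $\mathcal K$ and $t_0$.

**1. Rescaling.** Let $\tau$ and $\varepsilon$ be integer powers of $2$, with $\tau$ large. Let $\mathcal K_{\tau,\varepsilon}$ be the set of data in $\mathcal K$ for which $\varepsilon/2<E(\tau)\le\varepsilon$. By (4) and (10), it is empty unless

$$c\tau^{-2b}\le\varepsilon\le C\tau^{-2b/3}.\tag{24}$$

We rescale the corresponding solutions by $\varepsilon$, so that $\Lambda=\varepsilon^{-(\gamma-1)/\gamma}$, and we put $T=\tau/\sqrt\varepsilon$. By (4), the rescaled energy satisfies $\rho_0\le\sqrt{2E}\le2$ on $[T,3T]$.

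Set $\delta_0=1/(6A)$. By (24), $T\ge c\,\varepsilon^{-(b+1)/(2b)}$. The hypothesis on $b$ and $\gamma$ gives

$$\frac{b+1}{2b}>\frac1{2\min(b,1)}\ge3A(\gamma-1).$$

So, for large $\tau$, $\Lambda$ is large and $T\ge\Lambda^{3A}$.

Group the steps after time $T$ into consecutive *blocks* of $N$ steps, and keep the blocks which start before $2T$. By Lemma 5, the first block starts before $T+C\Lambda$, and each block lasts at most $CN\Lambda=o(T)$. A block is *good* if the $N$ states at which its steps start are regular and the sum of $\Phi$ over them exceeds $c_*N/2$. Otherwise it is *bad*.

**2. Bad blocks take little time.** In the rescaled variables, and for $\rho_0\le\rho\le2$, the measure $|\dot y|\,dt\,dz\,d\dot z\,d\dot y$ is comparable to

$$dt\,d\rho\,du\,dm=2uw\,dt\,d\rho\,du\,d\theta.$$

Among the states with $T\le t\le3T$, the four conditions in (16) fail on sets of measure at most

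$$CT\Lambda^{-4/3},\qquad CT\Lambda^{-3},\qquad CT\Lambda^{-2},\qquad CT\Lambda^{-2}\sum_{n\in\mathbb Z}(|n|+1)^{-3}.$$

The last bound uses (14). By Proposition 2, the states which satisfy (19) have measure at most $CTe^{-cN}\le CT\Lambda^{-2}$. Every bad block contains a state of one of these five kinds.

Returning to the original variables multiplies this measure by $\varepsilon^3$. Let $\mathcal N$ be the number of bad blocks. By (9) and (24),

$$\int_{\mathcal K_{\tau,\varepsilon}}\mathcal N\,dx_0\,dv_0\le C\tau^{2b}\varepsilon^3\,T\Lambda^{-4/3}\le CT\Lambda^{-4/3}.$$

Hence $\mathcal N\le T\Lambda^{-7/6}$ outside a subset of $\mathcal K_{\tau,\varepsilon}$ of measure at most $C\Lambda^{-1/6}$. These measures have a finite sum over the dyadic pairs which satisfy (24). We apply the Borel–Cantelli lemma. For almost every datum in $\mathcal K$ and all large $\tau$, the bad blocks have total length at most $CN\Lambda^{-1/6}T=o(T)$.

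**3. The upper bound.** Consider a good block. By Lemma 6, the terms in $\psi$ and the logarithms in $\sum\Phi(\zeta_i)$ telescope, up to an error $o(N)$. Their boundary terms are $O(\log\Lambda)=o(N)$. Therefore

$$\sum_{i<N}f(u_i^+/\rho_i)\ge c_*N/3.$$

Over the block, $\rho$ is constant up to a factor $1+o(1)$. By (17), the bounded function $(y_+/\Lambda)^\gamma/E-a$ thus has a positive integral over the block.

The weight $1/t$ is also constant up to a factor $1+o(1)$ on each block, and the good blocks cover $[T,2T]$ up to a length $o(T)$. In the original variables we obtain, for almost every datum,

$$\int_\tau^{2\tau}\Big(\frac{y_+^\gamma}E-a\Big)\frac{dt}t\ge-o(1)\qquad\text{as }\tau\to\infty\text{ through powers of }2.$$

Sum these inequalities, apply (10), and let $a$ increase to $1/(2\gamma+1)$ along a sequence. This gives

$$\limsup_{t\to\infty}\frac{\log E(t)}{\log t}\le-\frac{2b}3\Big(1+\frac{\gamma-1}{2\gamma+1}\Big)=-\mu.$$

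Countably many sets $\mathcal K$ cover almost all of $\mathbb R^4$, so this holds almost everywhere.

**4. The lower bound.** For $\varepsilon\le1$, the subset of $\mathbb R^4$ where the energy is at most $\varepsilon$ has volume at most $C\varepsilon^{2+1/\gamma}$. Note that $\mu(2+1/\gamma)=2b$. Let $\delta>0$. By (8), the data for which $E(\tau)\le\tau^{-\mu-\delta}$ have measure at most $C\tau^{-2\delta}$. The Borel–Cantelli lemma along powers of $2$, and the monotonicity of $E$, give

$$\liminf_{t\to\infty}\frac{\log E(t)}{\log t}\ge-\mu$$

almost everywhere. This proves (3) for the energy.

Finally, $F(x(t))\le E(t)$. If we had $F(x(t))=O(t^{-\mu-\delta})$ with $0<\delta<2b-\mu$, then (4) would give $E(t)=O(t^{-\mu-\delta})$, which is excluded. This proves (3) for $F$ and completes the proof. ∎
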